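# A direct proof that maximum likelihood tomography is inadmissible

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ferrie and Blume-Kohout used Wald's complete class theorem to argue that estimators reporting pure states, such as maximum likelihood estimation (MLE), are inadmissible. We give elementary proofs that construct the better estimator and use no priors. Their theorem is false as literally stated, as we show by counterexample, so its hypotheses must be corrected. The correction is small for Bregman divergences and substantial for infidelity. Their principal conclusion survives: for every informationally complete experiment with enough repetitions, MLE is inadmissible for mean squared error, relative entropy and infidelity.

---

**Introduction:** A tomographic estimator turns measurement data $D$ into a quantum state $\hat\rho(D)$. The usual choice, MLE [1], selects a state under which $D$ is most probable, and that state is often pure. Ferrie and Blume-Kohout [2] argued that this makes MLE *inadmissible*: another estimator is at least as accurate for every true state, and more accurate for some.

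Their main result concerns an estimator that reports one mixed state and two distinct pure states, on datasets that all rule out the same true states. At least one of the pure states must be compatible with the other's dataset. They conclude inadmissibility for Bregman divergences (their Theorem 1) and for infidelity (their Theorem 2). Their argument, the only one we know of, obtains a prior from Wald's theorem [3] and then applies characterizations of Bayes estimators [4, 5].

That statement cannot be proved as written, for two reasons. First, a prior places no constraint on datasets to which it gives probability zero. Handling such datasets takes stepwise Bayes procedures [6] or limits of Bayes estimators [7], and it changes the answer. Second, a prior on pure states can have mixed Bayes estimates for infidelity. The Examples section turns each observation into a counterexample.

We prove corrected statements by modifying the estimator in two places. Each modification can do harm only when the true state is near the estimate being modified, and there the other modification gains more. For mean squared error this takes one inequality and the expansion of a square.

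Moving estimates away from the boundary is an old idea. Charras and van Eeden [8] used it for squared error in restricted parameter spaces. In tomography it is called *hedging* [9], and Ref. [2] demonstrates its benefit numerically for qubits. Here it supplies the general proof.

**Background:** The system has finite dimension $d\ge2$. One *round* of the experiment performs each of $M$ fixed, finite POVMs on a fresh copy of $\rho$. We label all their outcomes by $k$, with effects $E_k\neq0$ and probabilities $p_k(\rho)=\operatorname{Tr}\rho E_k$. The experiment is *informationally complete* if the $E_k$ span the Hermitian operators. A dataset is the record of $N$ rounds, and it *rules out* $\rho$ if $\Pr(D|\rho)=0$.

For a loss $L$, the risk is
$$R(\rho,\hat\rho)=\sum_D\Pr(D|\rho)\,L(\rho,\hat\rho(D)),$$
with $0\cdot\infty=0$. An estimator is inadmissible if another has risk that is nowhere larger and somewhere smaller. We consider three kinds of loss.

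1. *Finite Bregman divergences*,
$$L(\rho,\sigma)=\phi(\rho)-\phi(\sigma)-\operatorname{Tr}[\nabla\phi(\sigma)(\rho-\sigma)],$$
where $\phi$ is strictly convex and continuously differentiable on the state space. Mean squared error is the case $\phi(\rho)=\operatorname{Tr}\rho^2$.
2. *Relative entropy*, $\operatorname{Tr}\rho(\log\rho-\log\sigma)$. This Bregman divergence is infinite exactly when the support of $\rho$ is not contained in that of $\sigma$.
3. *Infidelity*, $1-F$, where $F(\rho,\sigma)=\operatorname{Tr}\sqrt{\sqrt\rho\,\sigma\sqrt\rho}$ as in Ref. [2]. We also treat the variant $1-F^2$. Both are continuous, lie in $[0,1]$, vanish exactly when $\rho=\sigma$, and are convex in $\sigma$ [10].

**Main result:** We begin with Bregman divergences, where it suffices to change two estimates.

**Theorem 1.** *Suppose $\sigma_1=\hat\rho(D_1)$ and $\sigma_2=\hat\rho(D_2)$ are distinct pure states, and that $\Pr(D_1|\sigma_2)$ and $\Pr(D_2|\sigma_1)$ are both nonzero. Let $L$ be a finite Bregman divergence or relative entropy. Then there are states $\tau_1,\tau_2$ such that*
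$$\sum_{i=1}^2\Pr(D_i|\rho)L(\rho,\tau_i)<\sum_{i=1}^2\Pr(D_i|\rho)L(\rho,\sigma_i)\tag{1}$$
*for every $\rho$ under which $D_1$ or $D_2$ can occur. In particular, $\hat\rho$ is inadmissible for every finite Bregman divergence.*

*Remark:* The condition in the main result of Ref. [2] implies this hypothesis whenever no estimate is ruled out by its own data. MLE always has that property.

*Proof.* Put $P_i(\rho)=\Pr(D_i|\rho)$ and $u_i(\rho)=1-\operatorname{Tr}\rho\sigma_i$. The function $u_i$ is affine, lies in $[0,1]$, and vanishes only at $\sigma_i$. For some $\delta\in(0,1)$,
$$P_1u_1+P_2u_2\ \ge\ \delta\,(P_1+P_2)\quad\text{on all states.}\tag{2}$$
Indeed, the left side is positive at $\sigma_1$ and $\sigma_2$, so it is bounded away from zero on an open neighborhood of these two points, while $P_1+P_2\le1$. On the compact complement, $u_1$ and $u_2$ are both bounded away from zero.

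For mean squared error, take $\tau_i=(1-\delta)\sigma_i+\delta I/d$. Expanding the square gives
$$L(\rho,\sigma_i)-L(\rho,\tau_i)=2\delta u_i-\delta^2(1-1/d)>2\delta(u_i-\delta).$$
Multiply by $P_i$, sum, and apply (2).

For relative entropy, take $\tau_i=I/d$. The left side of (1) is finite. By (2), some $i$ has $P_i(\rho)>0$ and $\rho\ne\sigma_i$, so the right side is infinite.

For a general finite divergence we use the standard Bregman proximal step [11]. Choose $t>0$ so that $L(\rho,\sigma_i)>t$ whenever $u_i(\rho)\ge\delta$, and let $\tau_i$ minimize $h_i=L(\cdot,\sigma_i)-tu_i$ over states. Since $h_i(\tau_i)\le h_i(\sigma_i)=0$, we have $u_i(\tau_i)<\delta$, and hence $h_i(\tau_i)>-t\delta$. Because $h_i-\phi$ is affine,
$$h_i(\rho)=h_i(\tau_i)+\operatorname{Tr}[\nabla h_i(\tau_i)(\rho-\tau_i)]+L(\rho,\tau_i).$$
The middle term is nonnegative by minimality. So $L(\rho,\sigma_i)-L(\rho,\tau_i)>t(u_i-\delta)$, and (2) again gives (1). ∎

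For infidelity we need one lemma. It is a quantitative form of the infinite slope observed in Lemma 2 of Ref. [2].

**Lemma 1.** *Let $\sigma$ be pure, let $\tau\ge\alpha I$ be a state with $\alpha>0$, and let $\lambda$ be the second largest eigenvalue of $\rho$. For $0\le t\le1$,*
$$F(\rho,(1-t)\sigma+t\tau)\ \ge\ F(\rho,\sigma)+\sqrt{\alpha\lambda t}-t.$$

*Proof.* The operator $A=\sqrt\rho\,\sigma\sqrt\rho$ has rank at most one, so it annihilates a unit vector $v$ in the span of the two leading eigenvectors of $\rho$. Also $\sqrt\rho\,\tau\sqrt\rho\ge\alpha\rho\ge\alpha\lambda|v\rangle\langle v|$. By monotonicity of eigenvalues, the left side is at least
$$\operatorname{Tr}\sqrt{(1-t)A+\alpha\lambda t|v\rangle\langle v|}=\sqrt{1-t}\,F(\rho,\sigma)+\sqrt{\alpha\lambda t}.$$
Finally, $\sqrt{1-t}\,F\ge F-t$. ∎

One pure report and one mixed report do not by themselves force inadmissibility. They do if a few rounds of a long experiment have little influence on them. Let $\hat\rho$ be defined for every $N$. Call a sequence of $N$-round datasets $D^N$ *stable with limit $\sigma$* if, for each fixed $m$, the estimates converge to $\sigma$ however the last $m$ rounds are altered.

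**Theorem 2.** *In an informationally complete experiment, let $D_0^N$ and $D_1^N$ be stable with limits $\sigma_0$ and $\sigma_1$. Suppose that $\sigma_0$ is mixed, that each $\hat\rho(D_1^N)$ is pure, and that $\Pr(D_0^N|\sigma_1)$ and $\Pr(D_1^N|\sigma_0)$ are nonzero. Then $\hat\rho$ is inadmissible for infidelity for all large $N$. The same holds for $1-F^2$ if $\sigma_0$ has full rank.*

*Proof.* The limit $\sigma_1$ is pure, so it differs from $\sigma_0$. Choose disjoint closed neighborhoods $B_i$ of $\sigma_i$ such that $B_0$ contains no pure state, and every outcome possible under $\sigma_i$ is possible throughout $B_i$. Choose $\epsilon>0$ with $L(\rho,\sigma_i)\ge3\epsilon$ for $\rho\notin B_i$.

Fix $m$ and a full-rank estimator $\tau(T)$, defined on $m$-round records $T$, whose risk is at most $\epsilon$ everywhere. For example, project linear inversion onto the state space and mix in $I/d$ with weight $1/m$. Its mean squared error is uniformly $O(1/m)$, and $L$ is bounded and uniformly continuous, so any large $m$ works.

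Let $C_i$ be the first $N-m$ rounds of $D_i^N$. By stability, for all large $N$ we have $C_0\ne C_1$, and $L(\rho,\hat\rho(C_iT))\ge2\epsilon$ for all $T$ and all $\rho\notin B_i$. Fix such an $N$ and make the replacements
$$\hat\rho(C_iT)\ \longmapsto\ (1-t_i)\,\hat\rho(C_iT)+t_i\,\tau(T),\qquad t_0=t^2,\quad t_1=t^3.$$
Let $\Gamma_i(\rho)$ be the decrease in risk due to the datasets beginning with $C_i$. Convexity of $L$ gives
$$\Gamma_i\ge-t_i\ \text{ everywhere},\qquad \Gamma_i\ge\epsilon\,t_i\Pr(C_i|\rho)\ \text{ outside }B_i.$$
There are three cases, in which $c>0$ denotes a constant independent of $\rho$ and $t$.

- Outside $B_0\cup B_1$, both $\Gamma_i$ are nonnegative.
- On $B_1$, $\Pr(C_0|\rho)$ is bounded away from zero, so $\Gamma_0+\Gamma_1\ge ct^2-t^3$.
- On $B_0$, both $\Pr(D_1^N|\rho)$ and $\lambda$ are bounded away from zero. Applying Lemma 1 to $D_1^N$, and convexity to the other datasets, gives $\Gamma_0+\Gamma_1\ge ct^{3/2}-t^3-t^2$.

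For small $t$, the risk therefore increases nowhere and decreases on $B_0\cup B_1$.

For $1-F^2$, choose $B_0$ to contain only full-rank states. Then $F(\rho,\cdot)$ is bounded away from zero for $\rho\in B_0$, so the gain of order $t^{3/2}$ survives squaring. The rest is unchanged. ∎

*Comment:* For relative entropy, (1) gives inadmissibility if the terms shared by the two risks are cancelled before comparing them. Without that convention, infinite losses on other datasets can conceal the improvement, as the second example below shows. For MLE no such convention is needed.

If $\hat\rho$ depends only on outcome counts, the better estimator can too. Theorem 1 holds verbatim with counts as datasets. In Theorem 2, averaging over all records with the same counts cannot increase a convex loss.

**Examples:** Our first example is MLE itself. Let $f_k=n_k/N$ be the observed frequencies, and let $K$ be their support. MLE maximizes a concave function $\ell_f$ with gradient $G_f$:
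$$\ell_f(\sigma)=\sum_{k\in K}f_k\log p_k(\sigma),\qquad G_f(\sigma)=\sum_{k\in K}\frac{f_kE_k}{p_k(\sigma)}.$$
By first-order optimality, a maximizer $\sigma$ is supported in the top eigenspace of $G_f(\sigma)$. Since $\operatorname{Tr}[G_f(\sigma)\sigma]=M$, it obeys the extremal equation $G_f(\sigma)\sigma=M\sigma$ [1]. For fixed $K$, the function $e^{\ell_f(\sigma)}$ is jointly continuous. So if $f$ tends to a vector with the same support and a unique maximizer, the maximizers converge to it.

Pure estimates are known to be common [2, 12]. We need the following version of this fact.

**Lemma 2.** *In an informationally complete experiment, let $\psi$ be a pure state and let $K=\{k:p_k(\psi)>0\}$. There is a vector $f^\psi$ with support $K$, summing to one on each POVM, with the following property. As $f\to f^\psi$ with support $K$, the MLE tends to $\psi$ and is eventually pure.*

*Proof.* Expand $\psi=\sum_ka_kE_k$, and within each POVM subtract from the $a_k$ their mean under $p(\psi)$. This subtracts a multiple of $I$ and leaves zero expectation in $\psi$, so now $\sum_ka_kE_k=\psi-I$. Choose $\eta>0$ with every $1+\eta a_k>0$, and set $f^\psi_k=(1+\eta a_k)p_k(\psi)$. Then
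$$G_{f^\psi}(\psi)\le\sum_{\text{all }k}(1+\eta a_k)E_k=MI-\eta(I-\psi),$$
and the added terms annihilate $\psi$. Thus $\psi$ projects onto the top eigenspace of the gradient, and by concavity it is the unique maximizer. As $f\to f^\psi$, the maximizers and their gradients converge. The top eigenvalue is then eventually simple, so the maximizers are pure. ∎

**Corollary.** *In every informationally complete experiment, for all large $N$, MLE is inadmissible for every finite Bregman divergence, for relative entropy, and for both forms of infidelity.*

*Proof.* Take two distinct pure states $\psi$ under which every outcome is possible, and round each $f^\psi$ to an $N$-round dataset. By Lemma 2, Theorem 1 applies for large $N$. This settles the finite Bregman divergences.

For infidelity, let $D_1^N$ be one of these sequences, and let the frequencies of $D_0^N$ tend to $p(I/d)$. For those limiting frequencies, $I/d$ is the unique maximizer, by Gibbs' inequality and informational completeness. Altering $m$ rounds moves each frequency by at most $m/N$, so both sequences are stable and Theorem 2 applies.

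For relative entropy we show that the risk is infinite everywhere, so that the constant estimator $I/d$ is better. Only finitely many sets $K$ arise in Lemma 2. For large $N$, each of them has a dataset with support $K$ whose MLE is pure, and stays pure when one outcome is exchanged for another in $K$ from the same POVM.

Suppose the risk at $\rho$ is finite. Take a unit vector $v$ in the support of $\rho$, and let $K$ be the set of outcomes possible under $v$. The datasets just described can all occur under $\rho$, so their pure estimates all equal $\rho$, and $\rho=|v\rangle\langle v|$. Subtracting their extremal equations shows that, within each POVM, $E_kv=p_k(\rho)w$ for a single vector $w$. This also holds for $k\notin K$, where both sides vanish. Summing over the POVM gives $w=v$. So $v$ is an eigenvector of every $E_k$, hence of every Hermitian operator, which is impossible. ∎

Our second example shows that *the literal statement in Ref. [2] fails for every loss considered here*. It adapts the stepwise reasoning used for binomial problems [6, 13]. Measure a qutrit four times with $\{\Pi,I-\Pi\}$, where $\Pi$ is a rank-one projector. Let $q=\operatorname{Tr}\rho\Pi$, and let $n$ count the $\Pi$ outcomes. Fix a pure $\psi$ with $\operatorname{Tr}\psi\Pi=1/2$, and report
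$$\hat\rho=\begin{cases}\mu=(I-\Pi)/2,&n=0,1,\\ \psi,&n=2,\\ \Pi,&n=3,4.\end{cases}$$
The datasets with $n=1,2,3$ all rule out exactly the states with $q\in\{0,1\}$. They yield one mixed state and two pure states, and none rules out $\psi$. So all the hypotheses of Ref. [2] hold.

Consider a competitor whose risk is nowhere larger. Its risk vanishes at $\mu$ and at $\Pi$, so it agrees with $\hat\rho$ when $n=0$ or $4$. For a finite loss, let $\Delta_n(\rho)$ be its excess loss, summed over the records with count $n$. Dividing the risk difference by $q(1-q)$ gives
$$(1-q)^2\Delta_1+q(1-q)\Delta_2+q^2\Delta_3\le0\qquad(0<q<1).$$
Letting $\rho\to\mu$ forces agreement when $n=1$, and letting $\rho\to\Pi$ forces it when $n=3$. Setting $\rho=\psi$ then forces it when $n=2$. So $\hat\rho$ is admissible, and "both nonzero" in Theorem 1 cannot be weakened to "at least one nonzero".

For relative entropy, the two risks agree when $q\in\{0,1\}$ and are both infinite otherwise. Again $\hat\rho$ is admissible, now regardless of its reports for $n=1,2,3$. This is why the Comment is needed.

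Our third example shows that *for infidelity the statement fails even when the experiment is informationally complete, $N$ is large, and no state is ever ruled out*. For a qubit with Bloch vector $\mathbf r$, let each round consist of three noisy Pauli measurements with probabilities $(1\pm r_j/2)/2$. Let $N$ be even. Write $w_{j\pm}>0$ for the probability of the data at $\mathbf r=\pm\mathbf e_j$, and report the point $\mathbf s$ of the Bloch ball that maximizes
$$\sum_{j=1}^3\left(w_{j+}\sqrt{1+s_j}+w_{j-}\sqrt{1-s_j}\right).$$
By strict concavity, this estimator is the unique minimizer of the summed infidelity risk at the six states $\pm\mathbf e_j$. It is therefore admissible.

Balanced data give the mixed estimate $\mathbf s=0$. If every outcome is $+$, symmetry gives $\mathbf s=(x,x,x)$, and the objective is proportional to $3^N\sqrt{1+x}+\sqrt{1-x}$. This increases up to $x=(9^N-1)/(9^N+1)>1/\sqrt3$, so the estimate is the pure state $(1,1,1)/\sqrt3$. If every outcome is $-$, the estimate is the antipodal state. Once more, all the hypotheses of Ref. [2] hold.

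For $1-F^2$, put $b_j=w_{j+}-w_{j-}$. Report $\mathbf b/|\mathbf b|$, as in Ref. [5], or $0$ if $\mathbf b=0$. The same three reports occur. A competitor that is nowhere worse must also minimize the summed risk at the six states, so it agrees whenever $\mathbf b\ne0$. Comparing risks at $I/2$ forces agreement on the remaining datasets. This estimator is therefore admissible too.

**Discussion:** The inadmissibility of MLE requires neither a complete class theorem nor a description of Bayes estimators. For Bregman divergences, each of two hedged pure estimates pays for the other's losses, at any sample size and for any measurement. For infidelity, hedging has a first-order cost on pure states. That cost can be recovered by giving extra weight to a few rounds that the estimator nearly ignores.

Theorem 2 assumes more than its counterpart in Ref. [2]. The third example shows that some additional assumption is unavoidable, but we do not claim that stability and large $N$ are the weakest possible ones. We have not determined the smallest $N$ for which the Corollary holds, and we do not settle the question about trace distance raised in Ref. [2].
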